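\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Bandit Tree Search with and without Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On some trees of depth $D$, the regret of UCT is a tower of exponentials \cite{CM07}. These trees carry about $D$ different rewards, whereas a game of go or chess has two or three outcomes. We determine the worst-case regret of the unmodified algorithm in terms of the number of outcomes. First, in every win-loss game with at most $K$ moves per position, the regret after $n$ rounds is at most $K^{D^2/4+O(D)}\log(n+1)$, for any exploration constant and any evaluation of new nodes. The exponent $D^2/4$ is optimal. Bounds that are quasi-polynomial in $K^D$ also hold with noisy rewards, and for the selection rule of AlphaZero. We then show that a single additional outcome restores the tower: in some win-draw-loss games, the regret stays linear for a tower of $D/2-O(1)$ exponentials, even if every new node is evaluated exactly. Finally, this effect needs both players. In max trees with $q$ outcomes, the worst case is a composition of exactly $q-1$ exponentials.
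\end{abstract}

\section{Introduction}

UCT \cite{KS06} runs the UCB bandit rule \cite{ACF02} at each node of a tree. It became a standard search method through its success in go \cite{GWMT06}, and AlphaZero uses a close variant \cite{Sil18}. Its known worst-case behavior is very poor. Coquelin and Munos \cite{CM07} gave a tree of depth $D$ on which the time needed to find the best leaf is a tower of $\Omega(D)$ exponentials. Orseau and Munos \cite{OM24} corrected the proof and obtained a doubly exponential lower bound for the rule of AlphaZero. On the positive side, Shah, Xie and Xu \cite{SXX20} point out that the analysis in \cite{KS06} is incomplete, and the guarantees in \cite{CM07,SXX20} concern modified algorithms.

The bad tree of \cite{CM07,OM24} has a different reward at each depth. It therefore says nothing about games that end in a win or a loss, or in a win, a draw or a loss. Delattre and Fournier \cite{DF19}, working with win-loss games, ask for which class of games this kind of search is efficient. Particular synthetic win-loss games are studied in \cite{RSS10,NR24}, and there is experimental evidence that win-loss rewards serve AlphaZero-like programs better than scores \cite{Pas22}. To our knowledge, it was not known whether the tower can occur in a game with two or three outcomes. We settle both cases.

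We consider a finite tree of depth at most $D$. Each internal node has between $2$ and $K$ children and belongs to one of two players, Max or Min, who need not alternate. Each leaf $i$ has an \emph{outcome} $\mu_i\in[0,1]$. A reward $x$ is worth $x$ to Max and $1-x$ to Min. The value $\mu_v$ of a node $v$ is its minimax value, and $\mu^*$ is the value of the root. The tree is a \emph{win-loss game} if all outcomes are $0$ or $1$, and a \emph{max tree} if all internal nodes belong to Max.

UCT is recalled in Algorithm~\ref{alg:uct}. Suppose that a node has been visited $p$ times and its child $i$ has been visited $n_i$ times. The bound of this child is
\begin{equation}\label{eq:uct}
B_{i,p,n_i}\eqdef X_{i,n_i}+c\sqrt{\frac{\log p}{n_i}},
\end{equation}
where $X_{i,n_i}$ is the average reward of these $n_i$ visits, counted for the owner of the parent. We call the second term the \emph{bonus}. The constant $c>0$ is arbitrary.

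\begin{algorithm}[ht]
\caption{UCT in a game tree}\label{alg:uct}
\begin{algorithmic}
\FOR{$t\geq1$}
\STATE Start at the root
\WHILE{the current node $v$ is not a leaf}
\STATE If this is the first visit to $v$, the trajectory may stop here
\STATE If $v$ has an unvisited child, move to any such child
\STATE Otherwise move to a child $i$ with the largest $B_{i,n_v,n_i}$
\ENDWHILE
\STATE At a leaf, receive its outcome $x_t$; elsewhere, an arbitrary $x_t\in[0,1]$
\STATE Update the counts and averages along the trajectory
\ENDFOR
\end{algorithmic}
\end{algorithm}

A reward received at an internal node is an \emph{evaluation}. It may come from a playout, as in the growing trees of \cite{Cou06,GWMT06}, or from a value network. Without evaluations, and with $c=\sqrt2$, we have the algorithm studied in \cite{CM07}. A \emph{run} is any sequence of trajectories and rewards allowed by Algorithm~\ref{alg:uct}. A statement about every run thus covers every evaluation method and every way of breaking ties. The \emph{regret} is
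$$R_n\eqdef\sum_{t=1}^n|x_t-\mu^*|.$$
In a max tree without evaluations, this is the usual regret.

Our results are summarized in the following table. Fix $K$, $c$ and a set of $q$ outcomes containing $0$ and $1$. Each entry is the smallest $A$ such that $R_n\leq A\log(n+1)$ for all $n$, all trees of the class and all runs without evaluations. We write $\exp^{(k)}$ for the composition of $k$ exponentials.
\begin{center}
\begin{tabular}{l|cc}
 & $q=2$ & $q\geq3$\\ \hline
Max trees & $\exp(\Theta(D))$ & $\exp^{(q-1)}(\Theta(D))$\\
Two-player games & $K^{(1/4+o(1))D^2}$ & $\exp^{(\Theta(D))}(1)$
\end{tabular}
\end{center}

Section~\ref{sec:upper} proves the upper bound for win-loss games. As noted in \cite{CM07}, the quantity \eqref{eq:uct} is not a true upper bound on the value of a node. We show that at a winning node it is one up to a multiplicative factor of order $K^{D/2}$. With two outcomes this is enough, since every competing move either wins or has value $0$.

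Section~\ref{sec:ext} applies the same argument to noisy rewards and to the rule of AlphaZero, and Section~\ref{sec:lower} gives the matching lower bound. In Section~\ref{sec:draw} we show that two players can reuse one intermediate outcome again and again, and so produce a full tower. Section~\ref{sec:max} shows that a single player can use each intermediate outcome only once.

\paragraph{Additional notations:}
The \emph{height} of a node is the depth of its subtree. Logarithms are natural, and we often use $\log(m+1)\leq\sqrt m$. The letter $C$ denotes a constant that may change from line to line. It depends only on $c$ in Sections~\ref{sec:upper} and~\ref{sec:ext}, and afterwards also on $K$ and on the set of outcomes.

We use three elementary properties of a run.
\begin{itemize}
\item A child that has already been visited can only be selected through \eqref{eq:uct}, at a time when all its siblings have been visited.
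\item Every node is visited infinitely often. Indeed, if the count of a child stayed at $m\geq 1$ while $p\to\infty$, each selected sibling would satisfy $1+c\sqrt{\log p/n_i}\geq c\sqrt{\log p/m}$. For large $p$ this forces $n_i\leq4m$, which can happen only finitely often.
\item The rounds that pass through a node form a run on its subtree.
\end{itemize}

\section{Upper regret bound for win-loss games}\label{sec:upper}

\begin{theorem}\label{thm:upper}
In every run of UCT on a win-loss game, for all $n\geq1$,
$$R_n\leq K^{D^2/4+CD}\log(n+1).$$
The number of sub-optimal moves selected at the root obeys the same bound.
\end{theorem}

In particular, the most visited move at the root is optimal at all times after $K^{D^2/4+O(D)}$ rounds. We give the argument for a general selection rule in place of that of UCT, since we shall use it several times. Trajectories may still stop at an internal node only on its first visit.

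Fix a player. Give each round a \emph{score} $y_t\geq0$, and write $W_v(m)$ for the total score of the first $m$ rounds through $v$. Some leaves are declared \emph{good}, and every round that ends at a good leaf must have score at least $1$. A node of the player is good if it has a good child. A node of the opponent is good if all its children are good.

\paragraph{Selection assumption:}
There are an integer $\tau\geq1$, a number $\kappa>1$, and non-negative functions $g(m)$ and $\gamma(p,m)$, non-decreasing in each argument, such that:
\begin{itemize}
\item[(S1)] $g(1)>0$, $g(m)\leq\gamma(m,m)$, and $\sum_{i=1}^K\gamma(n,n_i)\leq\kappa g(n)$ whenever $\sum_{i=1}^K n_i\leq n$.
\item[(S2)] When a node of the player with $p\geq\tau$ previous visits selects a child $i$, all its children have been visited, and every good child $j\neq i$ satisfies
$$\frac{W_i(n_i)+\gamma(p,n_i)}{n_i}\geq\frac{W_j(n_j)+g(n_j)}{n_j}.$$
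\end{itemize}
We define
$$L\eqdef1+\frac{2K\tau}{(\kappa-1)g(1)},\qquad M_h\eqdef L\kappa^h,\qquad
\Gamma(n)\eqdef\tau+\sup_{m\geq0}\big[2M_D\gamma(n,m)-m\big].$$
The function $\Gamma$ is non-decreasing and at least $1$. Maximizing a quadratic in $\sqrt m$ shows that
\begin{equation}\label{eq:Gamma}
\Gamma(n)\leq\tau+c_1^2M_D^2\log(n+1)\quad\text{if }\gamma(p,m)=c_1\sqrt{m\log(p+1)}.
\end{equation}

\begin{prop}\label{prop:key}
Under the selection assumption, let $v$ be a good node of height at most $h\leq D$ that has been visited $n$ times. Then
\begin{equation}\label{eq:key}
W_v(n)+g(n)\geq n/M_h.
\end{equation}
Moreover, at that time, every child $i$ of $v$ that is not good satisfies
\begin{equation}\label{eq:bad}
n_i\leq2M_{h-1}W_i(n_i)+\Gamma(n).
\end{equation}
\end{prop}

\begin{proof}
Let $M'_0=1$ and $M'_h=\kappa M'_{h-1}+2K\tau/g(1)$, so that $M'_h=L\kappa^h-(L-1)\leq M_h$. We prove \eqref{eq:key} with $M'_h$ in place of $M_h$, by induction on $h$. It is clear at a good leaf and when $n=0$. Let $v$ be internal and $n\geq1$.

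For a good child $i$, the induction hypothesis and (S1) give
$$n_i\leq M'_{h-1}\big(W_i(n_i)+\gamma(n,n_i)\big).$$
Now let $i$ be a child that is not good. Then $v$ belongs to the player and has a good child $j$. If the last selection of $i$ took place when $v$ had at least $\tau$ visits, let $m$ be the count of $i$ just before that selection. Otherwise let $m=0$. In both cases $m\leq n_i\leq m+\tau$, and
\begin{equation}\label{eq:last}
m\leq M'_{h-1}\big(W_i(n_i)+\gamma(n,m)\big).
\end{equation}
Indeed, this is trivial in the second case. In the first case, the right side of (S2) is at least $1/M'_{h-1}$ by the induction hypothesis for $j$, and both $W_i$ and $\gamma$ are non-decreasing. Doubling \eqref{eq:last} and subtracting $m$ yields \eqref{eq:bad}.

Thus every child satisfies $n_i\leq\tau+M'_{h-1}(W_i(n_i)+\gamma(n,n_i))$. We sum over the children, using $n\leq1+\sum_in_i$, $\sum_iW_i(n_i)\leq W_v(n)$ and (S1):
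$$n\leq2K\tau+M'_{h-1}\big(W_v(n)+\kappa g(n)\big)\leq M'_h\big(W_v(n)+g(n)\big).$$
The last step uses $W_v(n)\geq0$ and $g(n)\geq g(1)$.
\end{proof}

Inequality \eqref{eq:bad} bounds the number of visits to a bad move by the score that this move has produced. In a win-loss game, that score is regret of the opponent one level below. This closes the recursion.

\begin{prop}\label{prop:rec}
Suppose that each leaf, and hence each node, is good for exactly one of the two players, called its winner. Suppose that the scores of the two players add up to $1$ in each round, and that the selection assumption holds for both with the same parameters. Then the total score of the loser of the root over the first $n$ rounds is at most
$$(2KL)^D\,\kappa^{D(D-1)/2}\,\Gamma(n).$$
The same bound holds for the number of visits to those children of the root whose winner differs from that of the root.
\end{prop}

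\begin{proof}
Consider only the first $n$ rounds. For a node $v$, take the total score of its loser over the rounds through $v$. Let $E_h$ be the maximum of this quantity over the nodes of height at most $h$. Then $E_0=0$.

Let $v$ be an internal node of height at most $h$. Its evaluation contributes at most $1$. A child with the same winner contributes at most $E_{h-1}$. Any other child $i$ contributes at most $n_i$. Since the winner of $v$ is the loser of $i$, \eqref{eq:bad} gives $n_i\leq2M_{h-1}E_{h-1}+\Gamma(n)$. Therefore
$$E_h+\Gamma(n)\leq2KM_{h-1}E_{h-1}+(K+2)\Gamma(n)\leq2KM_{h-1}\big(E_{h-1}+\Gamma(n)\big).$$
The first claim follows by iterating this inequality. The second follows too, because its last application counted every such visit to a child of the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The scores of a player are the rewards counted for that player, and the good leaves are those worth $1$ to that player. Take
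\begin{equation}\label{eq:param}
g(m)=c\sqrt{m\log(m+1)},\quad\gamma(p,m)=c\sqrt{m\log(p+1)},\quad\kappa=\sqrt K,\quad\tau=K+1.
\end{equation}
Condition (S1) follows from the Cauchy--Schwarz inequality. After $K+1$ visits to a node, all its children have been visited, so $p\geq n_j+1$ for each child $j$. Then (S2) follows from $B_{i,p,n_i}\geq B_{j,p,n_j}$. We have $L\leq K^C$, and \eqref{eq:Gamma} gives $\Gamma(n)\leq K^{CD}\log(n+1)$. The total score of the loser of the root is $R_n$, and Proposition~\ref{prop:rec} concludes.
\end{proof}

The verification of the selection assumption with the parameters \eqref{eq:param} did not use the number of outcomes. Proposition~\ref{prop:key} therefore applies to UCT in any game.

\section{Noisy rewards and the AlphaZero rule}\label{sec:ext}

In the model of \cite{CM07}, there are no evaluations, and each visit to a leaf $i$ returns an independent sample from a law on $[0,1]$ with mean $\mu_i$. Ties are broken without knowledge of future samples. If $i_t$ is the leaf reached at round $t$, the pseudo-regret is $\bar R_n\eqdef\sum_{t\leq n}|\mu_{i_t}-\mu^*|$.

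\begin{theorem}\label{thm:noise}
Suppose that the means of the leaves take only two values, $\nu$ and $\nu+\Delta$. Let $0<\beta<1$. With probability at least $1-\beta$, UCT satisfies, for all $n\geq1$,
$$\bar R_n\leq\Big(\frac{K^D}{\beta}\Big)^{CD}\frac{\log(n+1)}{\Delta}.$$
The probability that the most visited root move after $n$ rounds is sub-optimal is at most $K^{D+2}\big(\log(n+1)/(n\Delta^2)\big)^{1/(CD)}$.
\end{theorem}

\begin{proof}
Let $Z_v(m)$ be the sum of $x_t-\mu_{i_t}$ over the first $m$ rounds through $v$. Given the past and the chosen leaf, each term is centered and lies in an interval of length $1$. The maximal form of the Hoeffding--Azuma inequality \cite{Hoe63} gives
$$\mathbb P\Big(\max_{m\leq2^k}|Z_v(m)|\geq z\Big)\leq2\exp(-2z^2/2^k).$$
Let $N\leq2K^D$ be the number of nodes. We choose $z^2=2^{k-1}\log(2N(k+1)(k+2)/\beta)$ and take a union bound over $v$ and $k\geq0$. With probability at least $1-\beta$, for all $v$ and $m\geq1$,
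$$|Z_v(m)|\leq\sqrt{m\,\ell(m)},\qquad\ell(m)\eqdef\log(2N/\beta)+2\log(\log_2m+3).$$
We work on this event. There is an integer $\tau$ with $K+1\leq\tau\leq(K^D/\beta)^C$ such that $\ell(p)\leq(c^2/4)\log p$ for all $p\geq\tau$. At a node with $p\geq\tau$ visits, the noise in the average of each child is then at most half of its bonus.

Give Max the score $y_t=(\mu_{i_t}-\nu)/\Delta$ and Min the score $1-y_t$. A leaf is good for the player who scores $1$ there. The selection assumption holds for both players with
$$g(m)=\frac{c}{2\Delta}\sqrt{m\log(m+1)},\quad\gamma(p,m)=\frac{3c}{2\Delta}\sqrt{m\log(p+1)},\quad\kappa=3\sqrt K.$$
Since $\Delta\leq1$, we have $L\leq(K^D/\beta)^C$, and \eqref{eq:Gamma} gives $\Gamma(n)\leq(K^D/\beta)^C\Delta^{-2}\log(n+1)$. By Proposition~\ref{prop:rec}, both $\bar R_n/\Delta$ and the number of sub-optimal root moves are at most $(K^D/\beta)^{CD}\Delta^{-2}\log(n+1)$, for some $C\geq1$.

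For the last claim, take $\beta$ equal to the stated bound, which we may assume to be less than $1$. The number of sub-optimal root moves is then smaller than $n/K$, so the most visited move is optimal.
\end{proof}

Kocsis and Szepesv\'ari \cite{KS06} announced a polynomial decay of the failure probability of UCT. Theorem~\ref{thm:noise} establishes such a decay, with the logarithmic bonus, when there are two mean values.

We return to deterministic leaves and arbitrary evaluations. The search of AlphaZero \cite{Sil18}, with a constant exploration parameter as in \cite{OM24}, selects a child maximizing
\begin{equation}\label{eq:puct}
X_{i,n_i}+c\,\pi_i\frac{\sqrt p}{1+n_i}.
\end{equation}
Here $\pi_i$ is the prior probability of the move. Unvisited children have no priority, and $X_{i,0}$ is any default value in $[0,1]$.

\begin{theorem}\label{thm:puct}
Suppose that all priors are at least $\pi>0$. In every run of the rule \eqref{eq:puct} on a win-loss game, for all $n\geq1$, the regret and the number of sub-optimal root moves are at most $(K/\pi)^{CD^2}\sqrt n$.
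\end{theorem}

\begin{proof}
Suppose that a node has $p\geq4/(c\pi)^2$ visits and an unvisited child. The bound of that child is at least $c\pi\sqrt p\geq2$. The selected child $i$ thus satisfies $c\sqrt p/(1+n_i)\geq c\pi\sqrt p/2$, that is, $1+n_i\leq2/\pi$. This can happen at most $2K/\pi$ times. Hence all children have been visited once $p\geq\tau\eqdef\lceil4/(c\pi)^2\rceil+\lceil2K/\pi\rceil+1$.

With the scores of Theorem~\ref{thm:upper}, the selection assumption then holds for
$$g(m)=c\pi\sqrt m/2,\qquad\gamma(p,m)=c\sqrt p,\qquad\kappa=2K/\pi.$$
We have $L\leq(K/\pi)^C$ and $\Gamma(n)=\tau+2cM_D\sqrt n$. Proposition~\ref{prop:rec} concludes.
\end{proof}

Thus the doubly exponential behavior found in \cite{OM24} with uniform priors cannot occur in a game without draws.

\section{Lower regret bound for win-loss games}\label{sec:lower}

The proof of Theorem~\ref{thm:upper} loses a factor of about $K^{h/2}$ at height $h$. This loss is real. An average forgets a refuted line only slowly, an effect discussed in \cite{RSS10}. We build a game in which the resulting delays multiply from one level to the next.

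\begin{theorem}\label{thm:lower}
For every large $D$, there is a win-loss game of depth at most $D$, with alternating moves and ordered children, with the following property. Suppose that UCT makes no evaluations and tries unvisited children in the given order. Then there is a time
$$n\geq K^{D^2/4-CD\log D}$$
at which $R_n\geq0.99\,n$ and the only winning root move has been selected at most $K^D$ times.
\end{theorem}

\begin{proof}
We first describe a subtree that hides a win for a given player. Take a complete $K$-ary tree of odd depth $d$ with alternating moves, whose $T=K^d$ nodes of depth $d$ belong to that player. Give each of these nodes two leaves: first a loss for the player, then a win. The player wins this subtree.

While all its rewards are equal, a node selects a least visited child. By induction on the depth, the first $T$ rounds in the subtree therefore reach distinct nodes of depth $d$, and all are losses. At a node of depth $d$, the losing leaf is selected again only if it has fewer visits than the winning leaf. So the first $m$ rounds in the subtree contain at least $(m-T)/2$ wins.

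If the parent of the subtree belongs to the player, we deduce that the bound of the subtree satisfies
\begin{equation}\label{eq:hidden}
B_{\cdot,p,m}\geq\min\Big(\frac12,\ c\sqrt{\frac{\log p}{T}}\Big)\quad\text{for all }m\geq1.
\end{equation}
This is clear for $m\leq T$. For $u=T/m<1$, the bound is at least $\frac{1-u}{2}+u\,c\sqrt{\log p/T}$, a convex combination of the two terms.

We now build nodes $v_3,\dots,v_D$ with alternating owners. Let $v_2$ be a leaf lost for the owner of $v_3$. The children of $v_j$ are $v_{j-1}$ and a subtree $H_j$ hiding a win for the owner of $v_j$, where $d$ is the largest odd integer not exceeding $j-2$. Write $T_j$ for the corresponding $T$. Then $K^{j-3}\leq T_j\leq K^{j-2}$, and $T_j=K^2T_{j-2}$ for $j\geq5$. The node $v_j$ has height at most $j$, and its only winning move is $H_j$. The root is $v_D$.

Let $t_j$ be the count of $v_j$ just before $H_j$ receives its $(T_j+1)$-th visit, and let $b_j=c\sqrt{\log t_j/T_j}$. At that time $v_{j-1}$ has $n=t_j-T_j$ visits. Let $W$ be the number of these that were won by the owner of $v_j$. Since $H_j$ is selected with average $0$,
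\begin{equation}\label{eq:release}
W+c\sqrt{n\log t_j}\leq b_jn.
\end{equation}
In particular $n\geq T_j$, so $t_j\leq2n$. Theorem~\ref{thm:upper}, applied at $v_j$, gives $n\leq K^{Cj^2}\sqrt{t_j}$. Hence $\log t_j\leq Cj^2$ and
$$b_j\leq CjK^{-j/2}.$$
Choose a constant $j_0\geq5$ such that $b_j\leq1/100$ and $T_j\geq1000$ for all $j\geq j_0$.

We claim that $n>t_{j-1}$ for $j\geq j_0$. Suppose not. Then, among the $n$ rounds through $v_{j-1}$, all those that went to $H_{j-1}$ were won by the owner of $v_j$. The other rounds went to $v_{j-2}$, which has the same owner as $v_j$. The number of those that continued to $H_{j-2}$ is at most $T_{j-2}$ plus twice the number of wins there. So the count of $v_{j-3}$ is at least
$$n-2W-T_{j-2}\geq(1-0.02-0.25)\,n.$$
Consider the last selection of $v_{j-3}$ in these rounds. Its count just before was some $m\geq0.7\,n$, and the count $p$ of its parent satisfied $t_j/3\leq p\leq t_j$. Since $t_j\geq1000$, we have $\log p\geq0.81\log t_j$. By \eqref{eq:hidden} and $T_{j-2}\leq T_j/4$, the bound of $H_{j-2}$ was at least $1.8\,b_j$. As $v_{j-3}$ was selected,
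$$W+c\sqrt{m\log p}\geq1.8\,b_jm\geq1.26\,b_jn.$$
This contradicts \eqref{eq:release} and proves the claim.

Now let $j>j_0$. By \eqref{eq:release} at level $j-1$, the owner of $v_{j-1}$ won at most $t_{j-1}/100$ of the first $t_{j-1}$ rounds there. The claim therefore gives $W\geq t_{j-1}/2$, and \eqref{eq:release} gives
$$t_j\geq\frac{W}{b_j}\geq\frac{K^{j/2}}{Cj}\,t_{j-1}.$$
It follows that $t_D\geq K^{D^2/4-CD\log D}$. At time $t_D$, the winning move has $T_D$ visits, and by \eqref{eq:release} the owner of the root has won at most $t_D/100$ rounds.
\end{proof}

\section{Games with draws}\label{sec:draw}

We now allow a third outcome $r\in(0,1)$, called a draw. Let $\theta\eqdef\min(r,1-r)/2$. A draw is worth between $2\theta$ and $1-2\theta$ to either player.

\begin{theorem}\label{thm:draw}
For every large $D$, there are a binary game of depth at most $D$ with outcomes in $\{0,r,1\}$, and an integer
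$$T\geq\exp^{(\lfloor D/2\rfloor-C)}(1),$$
with the following property. One root move wins and the other loses. In every run of UCT, $R_T\geq\theta T/2$, and the winning move is selected at most $C\sqrt T$ times in the first $T$ rounds.
\end{theorem}

The theorem covers every tie-breaking rule, and it covers runs in which each new node is evaluated by its exact minimax value.

The construction repeats two steps. Suppose that a winning move looks lost after $m$ visits. If it is placed beside a draw, it is neglected for $\exp(\Omega(m))$ rounds, as in \cite{CM07}. The resulting position looks like a draw, so a second draw would not repeat the effect. Instead, we offer this position as a move to the \emph{opponent}, whose alternative is another win that looks lost. The opponent stays with the apparent draw until it is refuted, and at that point both moves look lost. We have again a won position that looks lost, now after $\exp(\Omega(m))$ visits. The refutation must come before the alternative is discovered, and we ensure this by interleaving two towers.

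The starting point is a chain. For a given player, let $Q_0$ be a winning leaf, and let $Q_j$ be a node of that player whose children are a losing leaf and $Q_{j-1}$. Geometric growth of the counts along a chain is used in \cite{OM24} under a fixed tie-breaking rule. We need it for every run.

\begin{prop}\label{prop:chain}
For all large $d$, in every run on $Q_d$, at least $2^{d/4}$ rounds precede the second visit to the winning leaf.
\end{prop}

\begin{proof}
Let $t_j$ be the count of $Q_j$ just before that visit, so $t_0=1$. For $j\geq1$, let $z\geq1$ be the count of the losing leaf of $Q_j$ at that time. Then $t_j\geq t_{j-1}+z$, and in particular $t_j>j$.

The rounds through $Q_{j-1}$ have produced a total reward of at most $j$, from at most $j-1$ evaluations and one win. Since $Q_{j-1}$ is selected,
$$\frac{j}{t_{j-1}}+c\sqrt{\frac{\log t_j}{t_{j-1}}}\geq c\sqrt{\frac{\log t_j}{z}}.$$
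One of the terms on the left is at least half of the right side. Hence
$$z\geq\frac{t_{j-1}}4\min(1,\phi_j),\qquad\phi_j\eqdef\frac{c^2t_{j-1}\log j}{j^2}.$$
If $\phi_j<1$, this gives $1/t_{j-1}-1/t_j\geq\phi_j/(5t_{j-1})=c^2\log j/(5j^2)$. Fix $J\geq9$ with $c^2\log J>20$. The sum of these lower bounds over $J<j\leq2J$ exceeds $1/J>1/t_J$. So $\phi_j\geq1$ for some $j$ in this range. Then $t_j\geq\frac54t_{j-1}$, and $\phi_{j+1}\geq1$ because $(1+1/j)^2\leq\frac54$. By induction $t_d\geq(5/4)^{d-2J}$, which exceeds $2^{d/4}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:draw}]
Let $s$ be an integer that is large in terms of $c$ and $\theta$. Every requirement on $s$ below is uniform in $k$. Set
$$d_0=16s,\qquad d_1=16d_0^2,\qquad\sigma_k=d_1+2k+1,\qquad\eta=\min\big(\theta/2,\ c\sqrt\theta/5\big),$$
$$a_{-1}=2^s,\qquad a_0=2^{d_0^2},\qquad a_{k+2}=\exp(a_k^3)\quad(k\geq-1).$$
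For large $s$ we have $a_0\geq4a_{-1}$ and $a_1\geq2^{d_1^2}\geq4a_0$. By induction $a_{k+1}\geq4a_k$ for all $k$. Consequently, for $k\geq0$,
\begin{equation}\label{eq:sigma}
a_k\geq4^ka_0,\qquad\sigma_k+1\leq17\log_2a_k\leq a_k.
\end{equation}

We define games $P_k$ and $U_k$, each in two versions according to the owner of the root.
\begin{itemize}
\item $P_0=Q_{d_0}$ and $P_1=Q_{d_1}$.
\item The children of $U_k$ are a draw leaf and a copy of $P_k$ with the same owner.
\item The children of $P_{k+2}$ are a copy of $P_{k+1}$ with the same owner and a copy of $U_k$ with the opposite owner.
\end{itemize}
Each of these games is won by the owner of its root, and $P_k$ has depth at most $d_1+k$. The \emph{key leaf} of $P_0$ or $P_1$ is its winning leaf. The key leaf of $U_k$ is that of its child $P_k$, and the key leaf of $P_{k+2}$ is that of its child $P_{k+1}$.

In a run on $P_k$, let $S(n)$ be the total reward of the owner of the root over the first $n$ rounds. Let $m$ be the number of rounds before the second visit to the key leaf. We prove by induction that, in every run,
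\begin{enumerate}
\item[(i)] $n-S(n)\leq a_k\log(n+1)$ for all $n$;
\item[(ii)] $S(n)\leq(1-\theta)n+\sigma_k$ for all $n\leq m$;
\item[(iii)] $S(m)\leq(1-2^{-k-1})\eta m$;
\item[(iv)] $m\geq a_{k-1}^4$.
\end{enumerate}
Note that (i), (ii) and \eqref{eq:sigma} give $\theta m\leq2a_k\sqrt m$, that is,
\begin{equation}\label{eq:mupper}
m\leq(2a_k/\theta)^2.
\end{equation}

For $k=0$ and $k=1$, (i) follows from Theorem~\ref{thm:upper}, since $2^{d^2/4+Cd}\leq2^{d^2}$ for large $d$. Proposition~\ref{prop:chain} gives $m\geq2^{d_k/4}=a_{k-1}^4$, which is (iv). Since $S(m)\leq d_k+1$, we also have (ii) and (iii). Now assume (i)--(iv) for $P_k$ and $P_{k+1}$, where $k\geq0$.

\medskip\noindent\emph{The game $U_k$.}
In a run on $U_k$, define $S_U$ and $u$ in the same way as $S$ and $m$. We show that
\begin{align}
S_U(n)&\geq\theta n-1&&\text{for all }n,\label{eq:U1}\\
S_U(n)&\leq(1-\theta)n+\sigma_k+1&&\text{for }n\leq u,\label{eq:U2}\\
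u&\geq a_{k+1}^4,\label{eq:U3}\\
n-S_U(n)&\leq a_{k+2}^{1/4}\log(n+1)&&\text{for all }n.\label{eq:U4}
\end{align}

Let $n_P$ and $n_r$ be the counts of $P_k$ and of the draw after $n$ rounds. If $n_P\leq n_r+1$, then $S_U(n)\geq2\theta n_r\geq\theta(n-2)$. Otherwise, at its last selection, $P_k$ had more visits than the draw and hence a smaller bonus. Its average was then at least $2\theta$, so $S_U(n)\geq2\theta(n_P-1+n_r)\geq2\theta(n-2)$. Since $\theta\leq1/4$, both cases give \eqref{eq:U1}.

Inequality \eqref{eq:U2} follows from (ii), because a draw is worth less than $1-\theta$ and the evaluation of the root is worth at most $1$.

At round $u+1$, the child $P_k$ is selected with count $m$ and average at most $\eta$. Thus $2\theta\leq\eta+c\sqrt{\log u/m}$. By (iv), $\log u\geq\theta^2a_{k-1}^4/c^2\geq4a_{k-1}^3$, which is \eqref{eq:U3}.

Once the root has $p\geq\exp(a_k^2/c^2)$ visits, (i) shows that the bound of $P_k$ is at least $1$. From then on, the draw is selected only if its count is at most $c^2\log p/(4\theta^2)$. Therefore
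$$n-S_U(n)\leq3+\exp(a_k^2/c^2)+\Big(a_k+\frac{c^2}{4\theta^2}\Big)\log(n+1).$$
Since $a_{k+2}^{1/4}=\exp(a_k^3/4)$, this gives \eqref{eq:U4}.

\medskip\noindent\emph{The game $P_{k+2}$.}
To prove (i), apply Proposition~\ref{prop:key} with the parameters \eqref{eq:param}. The scores are the rewards of the owner of the root, and the good leaves are those worth $1$ to that player. The root is good and its child $U_k$ is not. The depth is at most $\sigma_k+1$, so \eqref{eq:sigma} shows that all the constants $M_h$ are at most $Ca_k^9$. The score obtained in $U_k$ is bounded by \eqref{eq:U4}. By \eqref{eq:bad} and \eqref{eq:Gamma}, the count of $U_k$ after $n$ rounds is at most
$$C\big(a_k^9a_{k+2}^{1/4}+a_k^{18}\big)\log(n+1)\leq a_{k+2}^{1/2}\log(n+1).$$
Hence $n-S(n)\leq1+(a_{k+1}+a_{k+2}^{1/2})\log(n+1)\leq a_{k+2}\log(n+1)$ for $n\geq1$.

To prove (ii), let $n\leq m$, and let $n_1$ and $n_2$ be the counts of $P_{k+1}$ and $U_k$. By (ii) for $P_{k+1}$ and by \eqref{eq:U1},
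$$S(n)\leq1+\big[(1-\theta)n_1+\sigma_{k+1}\big]+\big[(1-\theta)n_2+1\big]\leq(1-\theta)n+\sigma_{k+2}.$$
We may now use \eqref{eq:mupper} for $P_{k+2}$. It gives $\log m\leq3a_k^3$.

To prove (iii), consider round $m+1$. The root selects $P_{k+1}$, whose count is at least $a_k^4$ by (iv). By (iii) for $P_{k+1}$, its bound $B$ satisfies
$$B\leq(1-2^{-k-2})\eta+c\sqrt{3/a_k}.$$
By \eqref{eq:sigma}, $c\sqrt{3/a_k}+1/a_k\leq2^{-k-3}\eta$ for large $s$. Both children have average at most $B$, and $m\geq a_k$. So $S(m)\leq Bm+1\leq(1-2^{-k-3})\eta m$. We also record that $B\leq\eta$.

To prove (iv), let $n_2$ be the count of $U_k$ just before the same round. Its bonus is at most $B\leq\eta$, and $\log m\geq4\log a_k\geq2\log_2a_k$. Hence
$$n_2\geq\frac{c^2\log m}{\eta^2}\geq\frac{50\log_2a_k}{\theta}>\frac{2(\sigma_k+1)}{\theta}.$$
If $n_2\leq u$, then by \eqref{eq:U2} the average of $U_k$, counted for the owner of the root, is at least $\theta-(\sigma_k+1)/n_2>\theta/2\geq\eta$. This contradicts $B\leq\eta$. So $m\geq n_2>u\geq a_{k+1}^4$, and the induction is complete.

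\medskip\noindent\emph{End of the proof.}
Take the game $P_k$ with $k=D-d_1\geq2$, and let $T=\lfloor a_{k-1}^4\rfloor$. Then $T\geq a_{k-1}\geq\exp^{(\lfloor k/2\rfloor)}(1)$. By (iv), $T\leq m$ in every run. So (ii) and \eqref{eq:sigma} give
$$R_T=T-S(T)\geq\theta T-\sigma_k\geq\theta T-a_{k-1}-1\geq\theta T/2.$$
The winning move is $P_{k-1}$, and its key leaf has been visited at most once by time $T$. By \eqref{eq:mupper}, this move has been selected at most $(2a_{k-1}/\theta)^2\leq C\sqrt T$ times.
\end{proof}

\begin{remark}
The players can be made to alternate by inserting forced moves, which are played without stopping. This leaves the run unchanged and at most doubles the depth.
\end{remark}

\begin{remark}
The height of the tower has the right order. Consider any game whose distinct outcomes differ by at least $\Delta$. Let $A_h$ be the least constant such that $R_n\leq A_h\log(n+1)$ in all subtrees of height at most $h$, so that $A_0=0$. At a node of height $h+1$ with $p\geq K+1+\exp(A_h^2/c^2)$ visits, the average of each child differs from its value by at most its bonus. A sub-optimal child is then selected only if $n_i\leq4c^2\log p/\Delta^2$. Hence $A_{h+1}\leq KA_h+C\exp(A_h^2/c^2)$, and $A_D\leq\exp^{(O(D))}(1)$.
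\end{remark}

\section{Max trees}\label{sec:max}

The previous construction relies on the opponent. We now show that, with a single player, the number of exponentials is set by the number of outcomes. Fix outcomes $0=r_0<\dots<r_{q-1}=1$, and let $\Delta$ be the smallest difference between two of them.

\begin{theorem}\label{thm:max}
Consider runs of UCT without evaluations. On every max tree with these outcomes, for all $n\geq1$,
$$R_n\leq\exp^{(q-1)}(CD)\,\log(n+1).$$
For every large $D$, there is such a tree on which every run has $R_n\geq\Delta(n-1)$ for all $n\leq\exp^{(q-1)}(D/C)$.
\end{theorem}

\begin{proof}
For $0\leq k\leq q-2$, let $A_k$ be the least constant with the following property: at every node of value greater than $r_k$, for every $m$, at most $A_k\log(m+1)$ of the first $m$ rewards are at most $r_k$. Set $A_{-1}=0$. We bound $A_k$ in terms of $A_{k-1}$.

Use the scores $y_t=\max(x_t-r_k,0)/\Delta$, and declare a leaf good if its outcome exceeds $r_k$. The good nodes are those of value greater than $r_k$. Every node $i$ and every good node $j$ satisfy
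$$X_{i,m}\leq r_k+\frac{\Delta W_i(m)}m,\qquad X_{j,m}\geq r_k+\frac{\Delta W_j(m)}m-\frac{A_{k-1}}{\sqrt m}.$$
The last term is at most half of the bonus once $p\geq\tau\eqdef K+1+\lceil\exp(4A_{k-1}^2/c^2)\rceil$. So the selection assumption holds with
$$g(m)=\frac c{2\Delta}\sqrt{m\log(m+1)},\quad\gamma(p,m)=\frac c\Delta\sqrt{m\log(p+1)},\quad\kappa=2\sqrt K.$$

In a max tree, a node that is not good has only zero scores. By \eqref{eq:bad}, if its parent is good and has at most $m$ visits, it has at most $\Gamma(m)$ visits. There are at most $K^D$ such nodes, because their subtrees are disjoint. Every round that passes through a good node and has reward at most $r_k$ enters one of them. By \eqref{eq:Gamma},
$$A_k\leq e^{CD}\tau^2\leq\exp\big(CD+CA_{k-1}^2\big).$$
By induction, $A_k\leq\exp^{(k+1)}(CD)$. If the root has value $r_{k+1}$, then $R_n\leq A_k\log(n+1)$. If it has value $0$, there is no regret. This proves the upper bound.

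For the lower bound, we place a staircase as in \cite{CM07} on top of a chain. Let $G_0=Q_{D-q+2}$. For $1\leq k\leq q-2$, let the children of $G_k$ be a leaf of outcome $r_k$ and $G_{k-1}$. The root is $G_{q-2}$. Let $t_k$ be the count of $G_k$ just before the second visit to the leaf of outcome $1$. All but one of these $t_k$ rewards are at most $r_k$. The selection of $G_{k-1}$ in that round implies
$$r_{k-1}+\frac1{t_{k-1}}+c\sqrt{\frac{\log t_k}{t_{k-1}}}\geq r_k.$$
By Proposition~\ref{prop:chain}, $t_{k-1}\geq t_0\geq2^{(D-q+2)/4}\geq2/\Delta$ for large $D$. Hence $\log t_k\geq\Delta^2t_{k-1}/(4c^2)$, and $t_{q-2}\geq\exp^{(q-1)}(D/C)$. Up to that time, every round but one has regret at least $\Delta$.
\end{proof}

\section{Conclusion}

The tower of exponentials in the regret of UCT cannot occur in a win-loss game. There, the worst-case transitory phase is quasi-polynomial in $K^D$, with exponent $D^2/4$, however poor the evaluations are. A third outcome is enough to bring the tower back in a two-player game, even with perfect evaluations.

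The encoding of the result of a game therefore matters. Replacing each outcome by the indicator that it reaches a threshold gives a win-loss game, as in the test procedure of Pearl \cite{Pea80}. By bisection on the threshold, $O(\log q)$ runs of unmodified UCT, each of length $K^{D^2/4+O(D)}$, solve any game with $q$ outcomes. A single run on the original rewards may need a tower.

These are worst-case statements about UCT itself. Exhaustive search takes only $O(K^D)$ steps, and variants that propagate proved values \cite{WBS08} fall outside our lower bounds. It remains open whether draws alone make the rule of AlphaZero doubly exponential, and which properties of the evaluations bring the bound of Theorem~\ref{thm:upper} below the size of the tree.

\end{document}
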